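# A 4/3-Approximation Algorithm for Contiguous Scheduling of Independent Monotonic Malleable Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *malleable task* can run on any number of processors, fixed when it starts. It is *monotonic* if additional processors never increase its running time and never decrease its work. For $n$ independent monotonic tasks and $m$ identical processors, we compute in time $O(nm\log(nm))$ a schedule in which every task uses consecutive processors and whose makespan is at most $4/3$ times the optimum. The optimum is taken over all schedules, contiguous or not. A guarantee of $4/3+\varepsilon$ is obtained in time $O(nm\log(1/\varepsilon))$. In the same setting, Mounié, Rapine and Trystram obtained $3/2+\varepsilon$, and the best published guarantee is about $1.4353+\varepsilon$. The algorithm is a dual approximation. A knapsack selects the allotment, the longer tasks are stacked into columns, and the remaining parallel tasks form one shelf above them.

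**Key words.** Scheduling, malleable tasks, moldable jobs, contiguous allocation, dual approximation

## 1. Introduction

A scheduler for a parallel machine often decides both when a job runs and how many processors it receives. The malleable task model, now also called the moldable job model, describes this choice by one function per task. This function gives the running time for each number of processors, communications included. Locality makes it desirable that the processors of a task be consecutive. One would like to know how much this requirement can cost, and to meet it with a fast algorithm.

We consider $n$ independent tasks $T_1,\dots,T_n$ and $m$ identical processors. Task $T_j$ takes time $t_{j,p}>0$ on $p$ processors. A *schedule* gives each task a starting time and a set of processors, subject to two rules:

- A task holds all its processors from its start to its completion.
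- Tasks that share a processor do not overlap in time.

The schedule is *contiguous* if the processor set of every task is an interval of $\{1,\dots,m\}$. Its *makespan* is its last completion time. We denote by $d^*$ the smallest makespan over all schedules, contiguous or not. Running times count arithmetic operations and accesses to the table $(t_{j,p})$.

**Theorem 1.1.** *For independent monotonic tasks (Definition 2.1) on identical processors, a contiguous schedule of makespan at most $\frac43d^*$ can be computed in time $O(nm\log(nm))$. For $0<\varepsilon\le\frac12$, a contiguous schedule of makespan at most $(\frac43+\varepsilon)d^*$ can be computed in time $O(nm\log(1/\varepsilon))$.*

In particular, contiguity increases the optimal makespan of monotonic tasks by a factor of at most $4/3$.

Section 2 reviews earlier work and fixes the notation. Section 3 describes the algorithm and proves Theorem 1.1. Section 4 shows that $4/3$ is the limit of the type of rejection test used here, and that contiguity can cost a factor of $17/16$.

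## 2. Preliminaries on malleable tasks

### 2.1. Related works

Turek, Wolf and Yu [12] separated the choice of the numbers of processors, called the *allotment*, from the placement of the tasks. This approach gives a guarantee of 2, and Ludwig and Tiwari [10] made it faster. Later work follows two directions.

- The first seeks the smallest ratio in polynomial time. Without contiguity, the results of Jansen and Thöle [9] and of Jansen and Land [6] combine into an approximation scheme for monotonic tasks. Jansen and Rau [8] obtain $5/4+\varepsilon$ relative to the best contiguous schedule. These ratios are smaller than $4/3$, but the exponents of the running times depend on $\varepsilon$, and neither result compares a contiguous schedule with $d^*$. Błądek et al. [1] study the difference between the two optima for tasks with prescribed numbers of processors.
- The second seeks algorithms of low complexity for monotonic tasks. Mounié, Rapine and Trystram [11] build a contiguous schedule within $3/2+\varepsilon$ of $d^*$, using an $O(nm)$ dual approximation. Faster versions appear in [6, 4], and Wu, Zhang and Chen [13] reach exactly $3/2$. Jansen and Ohnesorge [7] lowered the guarantee to about $1.4593+\varepsilon$ in time $O(nm\log(1/\varepsilon))$. Edler, Jansen and Ohnesorge [2] showed that the tight ratio of this algorithm is $2\sqrt e/(2\sqrt e-1)\approx1.4353$, up to $\varepsilon$, and asked whether $10/7$ can be reached.

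Theorem 1.1 belongs to the second direction and goes below $10/7$. From [11] we take the selection of the allotment by a knapsack, the upper shelf, and the treatment of small tasks. From [7] we take the multiple-choice knapsack with fractional processor charges, and the idea of pairing tasks of small odd width and placing one unpaired task on another. Lemma 3.7 is a discrete form of the logarithmic area estimates of [7, 2]. Our weights form a dual feasible function in the sense of bin packing [3].

There are two new ingredients. The first is a set of knapsack constraints under which all tasks longer than a third of the deadline can be packed with no extra processor. The second is a use of idle processors to lower the highest columns, which makes room for a last wide task.

### 2.2. Notations and basic properties

The *work* of $T_j$ on $p$ processors is $w_{j,p}=p\,t_{j,p}$.

**Definition 2.1 (Monotony).** The tasks are *monotonic* if, for every $j$, the time $t_{j,p}$ is non-increasing in $p$ and the work $w_{j,p}$ is non-decreasing in $p$.

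**Definition 2.2 (Canonical number of processors [11]).** We write $\gamma(j,h)$ for the least $p\le m$ with $t_{j,p}\le h$, when such a $p$ exists.

Once an allotment $(p_j)$ is fixed, the *height* of $T_j$ is $h_j=t_{j,p_j}$ and its *area* is $a_j=p_jh_j$. Work monotony gives the following property.

**Property 1.** *If $k\le p_j$, then $t_{j,k}\le a_j/k$.*

We only run $T_j$ on $k\le p_j$ processors, and we then reserve exactly $a_j/k$ time units for it. All loads below refer to reserved time. Thus $T_j$ occupies area exactly $a_j$, whatever its final width.

## 3. Description of the scheduling algorithm

### 3.1. Principle

A $\lambda$-dual approximation [5] receives a deadline $d$. It either returns a schedule of makespan at most $\lambda d$ or rejects $d$, and it may reject only if $d<d^*$.

**Theorem 3.1.** *For independent monotonic tasks there is a $\frac43$-dual approximation that runs in time $O(nm)$ and returns contiguous schedules.*

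Until §3.8 we scale time so that **$d=9$**. The target makespan is then **12**.

A task is *small* if $t_{j,1}\le3$. Let $W_S$ be the total sequential time of the small tasks. The algorithm computes an allotment for the other tasks only. Each of them has area greater than 3, and is classified by its height:

| height $h$ | $(0,3]$ | $(3,4]$ | $(4,4.5]$ | $(4.5,5]$ | $(5,6]$ | $(6,9]$ |
|---|---|---|---|---|---|---|
| name | flat | short | short | long | long | tall |
| $\varphi(h)$ | 0 | 4 | 5 | 5 | 6 | 10 |

Short and long tasks are called *medium*. The *weight* of $T_j$ is $v_j=p_j\varphi(h_j)$. A medium task satisfies
$$\tfrac34v_j<a_j\le v_j. \tag{3.1}$$

### 3.2. Structure of an optimal schedule

Let $v=\sum_jv_j$. Let $\sigma$ and $\tau$ be the sums of $p_j$ over the short tasks and over the long tasks, respectively. An allotment with all heights at most 9 is *admissible* if it satisfies:

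- **(C1)** $\sum_ja_j+W_S\le9m$.
- **(C2)** $v\le10m$.
- **(C3)** If $v\ge10m-1$, then $\sigma\ge\min(5,\tau)$.

A *slice packing* for $d$ chooses a number $p_j\le m$ for every task, cuts $T_j$ into $p_j$ slices of size $t_{j,p_j}$, and packs all slices into $m$ bins of capacity $d$. Any schedule of makespan at most $d$ gives a slice packing.

**Lemma 3.2.** *The allotment of a slice packing, restricted to the non-small tasks, is admissible.*

*Proof.* Each small task has work at least its sequential time, which gives (C1).

Give weight $\varphi(h)$ to a slice of size $h$. A bin with a tall slice contains no other slice of positive weight. Any other bin contains at most two medium slices, and if one exceeds 5 then the other is below 4. Hence every bin has weight at most 10, which gives (C2).

The long slices lie in $\tau$ distinct bins. If $\sigma<\tau$, one of these bins contains no short slice and has weight at most 6. Then $v\le10m-4$. This proves (C3). □

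### 3.3. Algorithm

A *column* of width $k$ is a set $K$ of non-small tasks, all with $p_j\ge k$, that run one after another on the same $k$ consecutive processors. Its area $a(K)$ and its weight $v(K)$ are the sums over its tasks, and its height is $a(K)/k$. We write $K\langle k\rangle$ to specify the width. Unless stated otherwise, the width is
$$\kappa(K)=\lceil a(K)/12\rceil .$$
A column of width $\kappa(K)\ge2$ has height greater than 6. A column of height at most 6 is called *low*.

A *block* is a column that *carries* other columns. These are placed side by side directly on top of it, within its width.

A *base* consists of columns and at most two blocks, placed side by side from time 0 on at most $m$ processors. It must finish by time 12 and contain all medium and tall tasks. It may also contain flat tasks. In a base, processor $i$ is busy exactly during an interval $[0,L_i]$, and $L_i$ is its *load*. The *shortfall* of the base is
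$$X=\sum_{i=1}^m\max(0,\,6-L_i).$$

The algorithm has five steps.

1. Set the small tasks aside.
2. Find an admissible allotment, or reject $d$ if there is none.
3. Build a base from the medium and tall tasks.
4. Add the flat tasks, either to the base or to a shelf of tasks that all finish at time 12.
5. Insert the small tasks.

### 3.4. Setting aside the small tasks

The following argument is that of [11].

**Lemma 3.3.** *Suppose that (C1) holds and that the non-small tasks are feasibly scheduled as a base and a shelf finishing at time 12. Then the small tasks can be inserted within makespan 12 in time $O(n+m)$.*

*Proof.* Each processor has a single idle interval. Visit the processors in turn. While the current one has total busy time less than 9, put a small task at the beginning of its idle interval. The task fits, since this interval is longer than 3. If a task remained at the end, the total area would exceed $9m$, contrary to (C1). □

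### 3.5. Choosing the allotment

**Lemma 3.4.** *In time $O(nm)$ one can find an admissible allotment or establish that none exists.*

*Proof.* Let $\Theta=\{3,4,4.5,5,6,9\}$. Take an admissible allotment, and replace each $p_j$ by $\gamma(j,\theta)$, where $\theta$ is the least element of $\Theta$ with $h_j\le\theta$. Every height stays in the same one of the six intervals, and no area or weight increases. If the allotment of some non-flat task changes, $v$ drops by at least 4 and (C3) holds trivially. Otherwise $v$, $\sigma$ and $\tau$ are unchanged. It is therefore enough to consider the candidates $\gamma(j,\theta)$, $\theta\in\Theta$, that exist.

Process the tasks by dynamic programming. Keep the least total area for each value of
$$\bigl(v,\ \min(5,\sigma),\ \min(5,\tau)\bigr),\qquad 0\le v\le10m.$$
There are $36(10m+1)$ states per task, each with at most six transitions. Among the final states that satisfy (C3), choose one of least area and test (C1). □

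By Lemma 3.2, the algorithm rejects only if $d<d^*$. From now on an admissible allotment is fixed.

### 3.6. Building the base

This section proves the following lemma.

**Lemma 3.5.** *In time $O(n+m)$ one can arrange the medium and tall tasks into a base of one of two kinds:*

- *(a) It has only columns, each of width $\kappa(K)$, and at most one of them is low.*
- *(b) Its shortfall is at most 3.*

#### 3.6.1. Merging tasks into columns

Start with one column for each medium or tall task. Define the *loss* of a column by $\ell(K)=10\kappa(K)-v(K)$. If the columns use $M$ processors in total, then
$$10M=v+\sum_K\ell(K). \tag{3.2}$$

A tall task has loss at most 0. By (3.1), a medium task of positive loss and width $\kappa$ satisfies $12(\kappa-1)<v_j<10\kappa$. Its weight is a multiple of 4, 5 or 6, so only the following tasks can have positive loss.

| weight | 4 | 5 | 6 | 8 | 15 | 16 | 18 | 25 | 28 |
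|---|---|---|---|---|---|---|---|---|---|
| $p_j$ | 1 | 1 | 1 | 2 | 3 | 4 | 3 | 5 | 7 |
| width $\kappa$ | 1 | 1 | 1 | 1 | 2 | 2 | 2 | 3 | 3 |
| loss | 6 | 5 | 4 | 2 | 5 | 4 | 2 | 5 | 2 |

Those of width 2 have area greater than 12, and those of width 3 have area greater than 24. In particular, a task of weight 25 and positive loss is long.

As long as possible, merge into one column a group of unmerged tasks of positive loss with the following weights:

- $\{4,6\}$, $\{5,5\}$, $\{5,6\}$, $\{6,6\}$, $\{4,8\}$ or $\{4,4,4\}$, giving width 1;
- $\{8,8,8\}$, giving width 2;
- any two weights from $\{15,16,18\}$, possibly equal, giving width 3;
- any two weights from $\{25,28\}$, possibly equal, giving width 5.

In each case the stated width equals $\kappa(K)$ and is at most every $p_j$ in the group. The new column has loss at most 0.

Among the tasks of positive loss, there remain at most one task $U$ of width 2 and at most one task $V$ of width 3. The weights of those of width 1 form a sub-multiset of $\{8,8,5\}$, $\{8,8,6\}$ or $\{4,4,5\}$. In the last case, if there are at least two tasks, stack the two lightest in one column. After this, at most one medium task with $p_j=1$ is alone in its column. We call it $S$.

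A *double* is a column of medium tasks whose numbers $p_j$ sum to 2. It has width 1. It can also be *spread* over two processors, as one or two columns of height at most 6. A double of positive loss is called *residual*. The construction has the following properties.

- The columns of positive loss are $S$, $U$, $V$ and at most two residual doubles. Any of these may be absent.
- A residual double has loss at most 2, and height at most 5 when spread.
- If $v(S)=4$, there is no residual double.
- The only low column is $S$. Indeed, every other column of width 1 contains a tall task, two medium tasks, or a medium task with $p_j\ge2$.

Thus $S$ and the residual doubles have total loss at most 9, and all positive losses sum to at most 19. By (3.2) and (C2), $M\le m+1$. If $M\le m$, we have a base of kind (a).

#### 3.6.2. Saving one processor

Assume that $M=m+1$. By (3.2), the losses sum to at least 10. At least two of $S,U,V$ exist, since otherwise the positive losses would sum to at most 9.

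**Property 2.** *If the positive losses sum to at most 11, then $\sigma\ge\min(5,\tau)$. Moreover, any column of non-positive loss that contains a short task is one of the following:*

1. *a double;*
2. *a pair of weights $\{15,15\}$ or $\{15,16\}$;*
3. *a single task $R$ of width $\kappa\in\{2,3,4\}$, with allotment at least $2\kappa$ and $12(\kappa-1)<a(R)\le10\kappa$.*

*Proof.* Equation (3.2) gives $v\ge10m-1$, so (C3) applies. Since the losses sum to at least 10, every column has loss at least $-1$. The merged columns of loss $0$ or $-1$ are doubles or have weights $\{15,15\}$, $\{15,16\}$ or $\{25,25\}$. The last type contains no short task.

Now consider a single short task of loss $0$ or $-1$. Its weight is a multiple of 4 or 5, so it cannot be $10\kappa+1$ and equals $10\kappa$. Its allotment is thus at least $2\kappa$, and $12(\kappa-1)<a(R)\le10\kappa$ gives $\kappa\le5$. If $\kappa=1$, the column is a double. If $\kappa=5$, the allotment is 10 and the area is at most 45, which contradicts $a(R)>48$. □

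Each case below rearranges a few columns on exactly one processor fewer. Carried doubles are always spread, and $S$ always has width 1. Heights are bounded using (3.1), and no task is given more than $p_j$ processors.

**Case 1: $U$ and $V$ exist.**

*(1a) $S$ or a residual double exists.* Let $Z$ be $S$ if it exists, and a residual double otherwise. Let $V\langle5\rangle$ carry $U\langle3\rangle$ and $Z$. The height is at most $5.6+6$, and 6 processors become 5.

*(1b) Neither exists.* Then $\ell(U)+\ell(V)\ge10$, so $v(U)=15$ and $v(V)=25$. Let $V\langle4\rangle$ carry $U\langle3\rangle$. The height is at most $6.25+5$, and 5 processors become 4.

**Case 2: $U$ and $S$ exist, and $V$ does not.**

*(2a) A double exists.* Let $U\langle3\rangle$ carry $S$ and this double. The height is at most $6+6$, and 4 processors become 3.

If there is no double, then $\ell(U)+\ell(S)\ge10$. Hence $(v(U),v(S))$ is $(15,4)$, $(16,4)$ or $(15,5)$.

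*(2b) $v(S)=4$.* Let $U\langle2\rangle$ carry $S$. The height is at most $8+4$, and 3 processors become 2.

There remains the case $(15,5)$, in which all other columns have loss 0.

*(2c) Some task of weight 15 is short.* This task is $U$ or belongs to a pair $\{15,15\}$. After an exchange we may assume that it is $U$. Let $U\langle2\rangle$ carry $S$. The height is at most $6.75+5$, and 3 processors become 2.

*(2d) All tasks of weight 15 are long.* Then $\tau\ge3$, so $\sigma\ge3$ by Property 2. Hence some short task differs from $S$. Its column has loss 0 and is neither a double nor a pair $\{15,15\}$, so it is a task $R$ of type 3. Let $R\langle\kappa+2\rangle$ carry $U\langle3\rangle$ and $S$, which is possible because $4\le\kappa+2\le2\kappa$. The height is at most $20/3+5$, and $\kappa+3$ processors become $\kappa+2$.

**Case 3: $V$ and $S$ exist, and $U$ does not.**

*(3a) Two doubles exist.* Let $V\langle5\rangle$ carry both of them and $S$. The height is at most $5.6+6$, and 6 processors become 5.

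Suppose now that there is at most one double. The positive losses other than $\ell(V)$ sum to at most 7, so $v(V)=25$.

*(3b) $v(S)=5$ and a residual double exists.* Let $V\langle4\rangle$ carry $S$ and this double. The height is at most $6.25+5$, and 5 processors become 4.

In all remaining situations the positive losses sum to at most 11. Since $V$ is long, $\tau\ge5$, and Property 2 gives $\sigma\ge5$. The task $S$ and the possible double contribute at most 3 to $\sigma$. So there is a column of type 2 or 3.

*(3c) There is a pair $\{U',U''\}$ with $v(U')=15$ and $v(U'')\in\{15,16\}$.*

- If $v(S)\le5$, let $V\langle4\rangle$ carry $U'\langle3\rangle$ and $S$, and leave $U''\langle2\rangle$ alone. The height is at most $6.25+5$, and 7 processors become 6.
- If $v(S)=6$, then $\ell(V)+\ell(S)=9$, so a residual double exists. Build the block of (1b) from $V$ and $U'$. Build the block of (2a) from $U''$, $S$ and the double. Then 8 processors become 7.

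*(3d) There is a task $R$ of type 3.*

- If $\kappa=2$, let $V\langle5\rangle$ carry $R\langle4\rangle$ and $S$. The height is at most $5+6$, and 6 processors become 5.
- If $\kappa\in\{3,4\}$, let $R\langle\kappa+3\rangle$ carry $V\langle5\rangle$ and $S$, which is possible because $6\le\kappa+3\le2\kappa$. The height is at most $40/7+6$, and $\kappa+4$ processors become $\kappa+3$.

In every case we obtain a base on exactly $m$ processors, with at most two blocks. It remains to bound its shortfall.

The task $S$ is carried whenever it exists, so all columns outside the blocks have height greater than 6. Every column in a block has height greater than 3, so a processor under a carried column has load greater than 6. The other processors of a block also have load greater than 6 when its lower column is $U\langle2\rangle$, $V\langle4\rangle$, or $R\langle6\rangle$ with $\kappa=4$. Apart from these, each case leaves at most one processor of a block uncovered, and its load exceeds 3. Hence $X<3$, and the base is of kind (b).

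Keeping a list for each weight in the table makes the merging linear, and the case analysis needs a constant number of scans. This proves Lemma 3.5. □

### 3.7. Adding the flat tasks

#### 3.7.1. The upper shelf

Consider a base, and let $\mathcal F$ be the set of flat tasks outside it. A processor is *open* if $L_i<9$. For an open processor, put $u_i=\min(3,\,9-L_i)$. Since $9-L_i=u_i+\max(0,6-L_i)$, constraint (C1) gives
$$\sum_{T_j\in\mathcal F}a_j\ \le\ \sum_{i=1}^m(9-L_i)\ \le\ \sum_{i\text{ open}}u_i+X. \tag{3.3}$$

Suppose that the open processors form an interval. The following procedure scans it from left to right.

> **Procedure Shelf.** Take the tasks of $\mathcal F$ in any order. For a task of area $a$, find the least $k$ such that $a/k+L_i\le12$ on each of the first $k$ unused open processors. Run the task on them so that it finishes at time 12, and mark them used. If there is no such $k$, fail.

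The chosen $k$ never exceeds $p_j$, because $a_j/p_j\le3$ and open processors have load less than 9.

**Lemma 3.6.** *If $X\le3$, the base can be ordered so that Shelf succeeds.*

*Proof.* From left to right, place the first block with non-increasing loads, the columns of height less than 9, the second block with non-decreasing loads, and the other columns. The open processors then form an interval.

Suppose that a task of area $a$ does not fit on a given set of $r\ge1$ open processors, and let $i^*$ be the most loaded of them. Then
$$a>r(12-L_{i^*})\ge3r+u_{i^*}\ge3+\sum u_i,$$
where the sum is over these $r$ processors. The inequality $a>3+\sum u_i$ also holds for $r=0$, since the task is not small.

A task placed on $k$ processors did not fit on the first $k-1$. Its area therefore exceeds the sum of $u_i$ over all $k$. A task on which Shelf fails has area greater than 3 plus the sum of $u_i$ over all unused open processors. A failure would thus give $\sum_{\mathcal F}a_j>\sum_{i\text{ open}}u_i+3$, contrary to (3.3). □

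Larger tasks tolerate a larger shortfall, provided that the loads are sorted.

**Lemma 3.7.** *Let $a\ge12$ and $k\ge0$. If open processors $1,\dots,k$ satisfy $a/i+L_i>12$ for all $i\le k$, then*
$$\sum_{i=1}^ku_i\le a\ln2-\tfrac65 .$$

*Proof.* Put $\alpha=a/3$, $r=\lfloor\alpha\rfloor\ge4$ and $s=\lfloor r/2\rfloor$. We have $0<u_i/3\le\min(1,\alpha/i-1)$, so $k\le r$ and
$$\frac13\sum_{i=1}^ku_i\ \le\ s+\sum_{i=s+1}^r\Bigl(\frac\alpha i-1\Bigr)\ =\ \alpha\sum_{i=s+1}^r\frac1i-(r-2s).$$
The last sum is a partial sum of the alternating harmonic series:
$$\sum_{i=s+1}^r\frac1i=\sum_{i=1}^r\frac{(-1)^{i+1}}i=\ln2-(-1)^r\int_0^1\frac{x^r}{1+x}\,dx .$$
The integrand lies between $x^r/2$ and $x^{r-1}/2$, so the integral lies between $1/(2r+2)$ and $1/(2r)$.

For even $r\ge4$, we obtain $\frac13\sum u_i\le\alpha\ln2-\frac r{2r+2}$. For odd $r\ge5$, we obtain $\frac13\sum u_i\le\alpha\ln2+\frac{r+1}{2r}-1$. Both bounds are at most $\alpha\ln2-\frac25$. □

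**Lemma 3.8.** *Consider a base without blocks, ordered by non-decreasing load. Suppose that all tasks of $\mathcal F$ have area greater than $b\ge12$. Then Shelf succeeds under either of the following conditions:*

- *(i) $X\le0.305\,b+1.2$;*
- *(ii) $|\mathcal F|\ge2$ and $X\le0.61\,b-0.6$.*

*Proof.* Suppose that Shelf fails. Assign to each placed task its processors, to the failing task all unused open processors, and to later tasks nothing. Define the *gain* of a task as its area minus the sum of $u_i$ over its assigned processors. By (3.3), the gains sum to at most $X$.

The loads are sorted, so a task of area $a$ that does not fit on the first $i$ unused processors satisfies $a/i+L>12$, where $L$ is the load of the $i$-th one. Lemma 3.7 therefore applies to all processors assigned to the failing task. Since $1-\ln2>0.305$, this task gains more than $0.305b+1.2$.

For a placed task, Lemma 3.7 applies to all its processors but the last, which contributes at most 3. Its gain exceeds $0.305b-1.8$, which is positive. The same bound holds trivially for later tasks.

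The total gain thus exceeds $0.305b+1.2$, and it exceeds $0.61b-0.6$ if $|\mathcal F|\ge2$. Either condition gives a contradiction. □

#### 3.7.2. All flat tasks can be placed

**Lemma 3.9.** *From a base given by Lemma 3.5, one can build a feasible contiguous schedule of all non-small tasks, consisting of a base and a shelf finishing at time 12.*

*Proof.* For a base of kind (b), apply Lemma 3.6. Consider a base of kind (a).

Scan the flat tasks once. If a task of area $a$ finds $\lceil a/12\rceil$ idle processors, make it a new column of that width. If this creates a second low column, stack the two on one processor. Both have width 1 and height in $(3,6]$, so their union has height in $(6,12]$. No task increases the number of idle processors.

If no flat task remains, we are done. Otherwise let $q$ be the final number of idle processors. Let $e\in[0,3)$ be 6 minus the height of the low column, with $e=0$ if there is none. Then $X=6q+e$, and every task of $\mathcal F$ has area greater than $12q$. If $q=0$, Lemma 3.6 applies. Assume that $q\ge1$.

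**Case 1: some task of $\mathcal F$ has area $a\le(q+1)(6+e)$.** Since $a>12q\ge6(q+1)$, we have $e>0$, so the low column exists. The allotment of the task is at least $a/3>q+1$. Run it from time 0 on the $q$ idle processors and the processor of the low column, and let it carry that column. This block has height at most $(6+e)+(6-e)=12$. All loads now exceed 6, and Lemma 3.6 applies.

In the other cases, all areas in $\mathcal F$ exceed $b=\max\{12q,\ (q+1)(6+e)\}$. We claim that
$$0.61\,b\ \ge\ 6q+e+0.6. \tag{3.4}$$

- For $q=1$, we have $0.61b=7.32+1.22e\ge6.6+e$.
- For $q=2$, we have $0.61b=14.64+1.83\max(0,e-2)\ge12.6+e$.
- For $q\ge3$, we have $0.61b\ge7.32q\ge6q+3.96$, and $e<3$.

**Case 2: $|\mathcal F|\ge2$.** Sort the columns by height, after the idle processors. By (3.4), Lemma 3.8(ii) applies.

**Case 3: $\mathcal F$ consists of one task $T_f$.** While there are both an idle processor and a column $K$ of height greater than 9, apply one of the following transformations. Let $k$ be the width of $K$.

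1. *If $K$ is a single task, widen it to $k+1$.* This is allowed, because a height above 9 implies $k<p_j$. One idle processor is consumed. Since $a(K)>9k$, the new column has shortfall at most $\max(0,6-3k)\le3$.

2. *If $K$ has several tasks, separate one of them from the rest.* Give the two parts $K_1,K_2$ the widths $\kappa(K_1),\kappa(K_2)\le k$. A column with several tasks always has width $\kappa(K)$, so the new total width is $k$ or $k+1$.
   - If $k=1$, one idle processor is consumed. Both heights exceed 3 and their sum exceeds 9, so their total shortfall is less than 3.
   - If $k\ge2$, all tasks of $K$ are medium with $p_j\ge2$. Both parts then have area greater than 6, hence height greater than 6, and no shortfall appears.

No transformation creates an idle processor. Each consumes one or increases the number of columns, so there are at most $2m$ transformations.

If all heights are at most 9 at the end, run $T_f$ on any $p_f\le m$ consecutive processors so that it finishes at time 12. It fits because $h_f\le3$.

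Otherwise no processor is idle. Each of the $q$ consumed processors has added at most 3 to the shortfall of the columns. By (3.4),
$$X\le3q+e\le0.305\,b-0.3+\tfrac e2<0.305\,b+1.2 .$$
After sorting the columns, Lemma 3.8(i) applies. □

### 3.8. Time complexity and search for the deadline

*Proof of Theorem 3.1.* By Lemmas 3.2 and 3.4, a rejection is correct. Otherwise Lemmas 3.5, 3.9 and 3.3 give a contiguous schedule of makespan at most $12=\frac43d$.

The knapsack takes time $O(nm)$. Sorting at most $\min(n,m)$ columns takes time $O(n\log m)$. The transformations take time $O(n+m)$ if we keep a list of the columns higher than 9. Shelf is also linear, since it uses every processor that it examines. □

*Proof of Theorem 1.1.* We return to the original time unit. For monotonic tasks, the algorithm of Ludwig and Tiwari [10] (see also [6]) computes in time $O(n\log^2m)$ a value $\omega$ with $\omega\le d^*\le2\omega$. Bisection of $[\omega,2\omega]$ finds an accepted $d\le(1+\frac34\varepsilon)d^*$ with $O(\log(1/\varepsilon))$ calls to the dual approximation. This proves the second statement.

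For the first statement, sort the $O(nm)$ values $9t_{j,p}/\theta$, $\theta\in\Theta$, together with $\frac12\min_jt_{j,m}$ and $\sum_jt_{j,1}$. The smallest value is rejected and the largest is accepted. Perform a binary search that maintains a rejected lower value and an accepted upper value. After $O(\log(nm))$ calls it yields consecutive values $d^-<d^+$, with $d^-$ rejected and $d^+$ accepted.

For $d\in[d^-,d^+)$, the outcome of each comparison $t_{j,p}\le\theta d/9$ does not depend on $d$. The small tasks, the candidates and their classes are therefore fixed. So is the least total work $A$ of a candidate allotment satisfying (C2) and (C3), small tasks included. We set $A=+\infty$ if there is no such allotment.

A deadline in this interval is accepted exactly when $A\le md$. Put $d^\circ=\min(d^+,A/m)$, so that $d^\circ>d^-$. Every $d\in[d^-,d^\circ)$ is rejected, which gives $d^\circ\le d^*$. The deadline $d^\circ$ is accepted, and its schedule has makespan at most $\frac43d^*$. □

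## 4. Worst case behavior

### 4.1. Limit of the rejection test

Our algorithm accepts every deadline that admits a slice packing. The same holds for the knapsack tests of [11, 7, 2], whose constraints only use the total work and the tasks that can share one processor. No dual approximation with this property has a ratio below $4/3$.

**Proposition 4.1.** *There is a monotonic instance that admits a slice packing for $d=3$ and has $d^*\ge4$.*

*Proof.* Let $m=4$. Three tasks have times 3, 3 and 2 on any number of processors. A fourth task $T$ has time $4/p$ on $p$ processors. Cutting $T$ into four slices gives the bins $\{3\},\{3\},\{2,1\},\{1,1,1\}$.

Suppose that a schedule has makespan less than 4. Then $T$ uses at least two processors. If it uses two, all four tasks last at least 2. They all run at the middle of the schedule, which needs five processors. If $T$ uses three or four, it overlaps in time with each task of length 3, and those two also overlap. Pairwise overlapping intervals have a common point, so five processors are needed again. □

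### 4.2. The cost of contiguity

A contiguous schedule cannot always come arbitrarily close to $d^*$, whatever the running time of the algorithm.

**Proposition 4.2.** *There is a monotonic instance with $d^*=16$ in which every contiguous schedule has makespan at least 17.*

*Proof.* Let $m=4$. For $x\in\{1,2,3,6\}$, task $P_x$ takes time $2x$ on one processor and time $x$ on two or more. Four further tasks have constant times 12, 11, 9 and 8. The total work is at least 64.

Index the processors by $(x,y)\in\{1,2\}\times\{3,6\}$. On processor $(x,y)$, run $P_x$, then the constant task of length $16-x-y$, then $P_y$. This shows that $d^*=16$.

All times are integers. Rounding the starting times down therefore turns a contiguous schedule of makespan less than 17 into one of makespan at most 16. In that schedule every task has its minimum work. So each $P_x$ uses at most two processors, and the constant tasks use one processor each.

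The constant tasks are on distinct processors, since $8+9>16$. Call these processors $A,B,C,D$, with remaining capacities $4,5,7,8$. Then $P_6$ must use $\{C,D\}$. Next $P_3$ must use $\{A,B\}$, then $P_2$ must use $\{B,D\}$, and finally $P_1$ must use $\{A,C\}$. Four processors in a line have only three adjacent pairs, a contradiction. □

## 5. Conclusion

Independent monotonic malleable tasks on identical processors admit a contiguous schedule within $4/3$ of the unrestricted optimum. The dual approximation that finds it has the same $O(nm)$ complexity as the one of ratio $3/2$ in [11].

The worst ratio between the contiguous and unrestricted optima for monotonic tasks lies between $17/16$ and $4/3$, and its exact value remains open. By Proposition 4.1, a dual approximation with a smaller ratio must use more than the existence of a slice packing. A natural next constraint is that the slices of one task occupy distinct processors.
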